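# When minimum-fuel trajectories end downwards

Claude

*Autonomous unpublished manuscript*

## Abstract

The direction in which a minimum-fuel trajectory reaches its orbit is studied for planar finite-thrust flight in an inverse-square field, with a free injection point and no active limit on the flight time. If the engine can be throttled and restarted freely, an accelerating last burn reaches a circular orbit from above, and a braking one reaches it from below. There are only two exceptions: a cutoff with exactly horizontal thrust, and a flight made of one full-thrust burn that opposes the vertical velocity throughout. If the thrust law is linear or bilevel, with optimized parameters that are not at a bound, every direct ascent ends downwards. This covers all accelerating flights that stay below the circular horizontal speed and span less than 54.7 deg. For a non-circular target and free throttling, a strict inequality between the two terminal multipliers determines the direction. The proofs use the exact extremal equations, with no assumption on the thrust level or the mass ratio.

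## 1. Introduction

Optimized launch trajectories often climb above the targeted orbit and then descend to it. The extra altitude looks wasteful, and it is natural to ask whether optimality forces it.

The classical theory does not answer this question. In a uniform gravity field the velocity costate, or primer vector, is affine in time, which yields the structure of the thrust program [4–7]. In a central field, much is known about impulsive transfers [4,8,9], short burns close to the impulsive limit [10] and singular arcs [4,11–14]. These works do not give the sign of the flight path angle at the end of a general finite burn.

The question was posed by Cerf [1], following [2]; see also [3]. For optimized linear and bilevel thrust laws, he argues that the primer has constant modulus. He deduces that the injection occurs at an apside, downwards for a circular orbit or a perigee and upwards for an apogee. The argument turns an integral condition on the thrust parameters into a pointwise one by varying the initial date. This step is not valid, since parameters that are optimal for a flight need not be optimal for its tail. In fact the primer modulus cannot be constant along the flight (Lemma 2). To our knowledge, no proof of the downward ending has been given.

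This paper establishes three results for planar flight without active path constraints.

- **Circular target, free throttling (Theorem 1).** The trajectory overshoots the target. It arrives from above if the last burn accelerates and from below if it brakes, apart from two explicit exceptions. The burn may last any number of revolutions.
- **Parametric thrust laws (Theorem 2).** An optimal direct ascent, that is, a sufficiently short accelerating flight below circular speed, ends downwards. For such flights this proves the statement of [1] on circular orbits and reverses its statement on apogee injections.
- **Non-circular target, free throttling (Theorem 3).** Outside one equality case, the direction follows from the multipliers of the energy and of the angular momentum. Prescribing only the perigee gives a downward ending. Prescribing only the apogee or the energy gives an upward one.

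The first two results have a common cause. Optimizing the thrust creates a peak of the primer modulus during the flight, which is impossible in a uniform field. At this peak the thrust points above the horizon. The main work is to carry this information to the cutoff. For Theorem 2 this is done through an exact Riccati equation in which the thrust level does not appear.

Section §2 states the problem and proves the theorems. Section §3 gives consequences and examines the assumptions.

## 2. Theoretical Analysis

The Pontryagin Maximum Principle (PMP) is written in polar variables (§2.1), and identities valid for any thrust law are derived (§2.2). The three theorems follow in §2.3 to §2.5.

### 2.1 Optimal Control Problem

The state consists of the radius $r>0$, the vertical velocity $u$, the angular momentum per unit mass $h$ and the mass $m>0$. The thrust has level $T$ and pitch angle $\theta$ above the local horizontal. The exhaust velocity is $v_e$ and the gravitational constant is $\mu$. Set

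$$\Omega=\frac{h}{r^2},\qquad n=\sqrt{\frac{\mu}{r^3}},\qquad f=r(\Omega^2-n^2),\qquad k=\frac ur,\qquad a=\frac Tm. \tag{1}$$

Thus $\Omega$ is the angular rate of the vehicle and $n$ that of the local circular orbit. The dynamics are

$$\dot r=u,\qquad \dot u=f+a\sin\theta,\qquad \dot h=ra\cos\theta,\qquad \dot m=-\frac{T}{v_e}. \tag{2}$$

The target is defined by its angular momentum $h_f>0$ and by the value of the energy $w=u^2/2+h^2/(2r^2)-\mu/r$. In the space $(r,u,h)$ it is a curve, or a single point when the orbit is circular. The state at $t_0$ is given and is not on the target. The final mass is maximized, and a local optimum suffices throughout. Four thrust models are considered.

- **Linear model:** $T=T_1+(t-t_0)T_2$, positive on $[t_0,t_f]$.
- **Bilevel model:** $T=T_1>0$ before a date $t_1\in(t_0,t_f)$ and $T=T_2>0$ after it. The date $t_1$ may be fixed or free.
- **Delayed model:** a coast until a free date $t_1>t_0$, then a constant thrust $T_1>0$.
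- **Free model:** $T$ is any measurable function with $0\le T\le T_{\max}$, and the vehicle must be on the target at a deadline $t_{\max}$.

In the first three models, the cutoff date $t_f$ and the parameters $T_i$ are optimized, and no bound on them is active. In the free model, $t_f$ is the earliest date after which $T=0$ almost everywhere. **It is always assumed that $t_f<t_{\max}$**, so that the flight finishes with a coast on the target.

The trajectory *ends downwards* if $u<0$ on some interval $(t_f-\varepsilon,t_f)$, and *ends upwards* if $u>0$ on such an interval. An arc is *accelerating* if $h$ is positive and nondecreasing on it. It is *braking* if $h$ is positive and nonincreasing.

The PMP [15,16] provides costates $p_r,p_u,p_h,p_m$. The primer has vertical component $q=p_u$, horizontal component $p=rp_h$ and modulus $P=\sqrt{p^2+q^2}$. The necessary conditions are the following.

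- The thrust is aligned with the primer: $(q,p)=P(\sin\theta,\cos\theta)$ wherever $T>0$. Since $p_r=-\dot q$, the Hamiltonian is

$$H=-K+T\Phi,\qquad K=\dot q\,u-qf,\qquad \Phi=\frac Pm-\frac{p_m}{v_e}. \tag{3}$$

- The costates satisfy

$$\ddot q=-(3\Omega^2-2n^2)q+\frac{ap\cos\theta}{r},\qquad \frac{d}{dt}\Big(\frac pr\Big)=-\frac{2\Omega q}{r},\qquad \dot p_m=\frac{TP}{m^2}. \tag{4}$$

- The final costate $(p_r,p_u,p_h)$ is normal to the target. The vector $(u,f,0)$ is tangent to the target or zero, so $K$ vanishes at the final date.

- In the first three models $H(t_f)=0$, and

$$\int_{t_0}^{t_f}\Phi\,\frac{\partial T}{\partial T_i}\,dt=0\quad\text{for each parameter }T_i. \tag{5}$$

  In the delayed model one also has $\Phi(t_1)=0$.

- In the free model, $T=T_{\max}$ where $\Phi>0$ and $T=0$ where $\Phi<0$. The Hamiltonian is constant and vanishes at $t_{\max}$. Thrusting dates accumulate at $t_f$ and $\Phi\le0$ afterwards, so $\Phi(t_f)=0$. Since $m$ and $p_m$ are constant on the final coast,

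$$K=T_{\max}\max(\Phi,0),\qquad P(t)\le P(t_f)\quad\text{for } t_f\le t\le t_{\max}. \tag{6}$$

In all four models, therefore,

$$K(t_f)=\Phi(t_f)=0. \tag{7}$$

The triple $(q,\dot q,p)$ never vanishes. Otherwise it would vanish identically by Eq. (4), Eq. (7) would give $p_m=0$, and all multipliers would be zero. In particular the zeros of $P$ are isolated. No normality assumption is needed.

### 2.2 Peaks of the Primer

Define

$$R=\tfrac12\frac{d}{dt}P^2=q\dot q+kp^2-2\Omega pq. \tag{8}$$

The calculations below use Eq. (4) and the relations

$$\dot n=-\tfrac32nk,\qquad \dot\Omega=\frac{a\cos\theta}{r}-2\Omega k,\qquad \dot k=\Omega^2-n^2-k^2+\frac{a\sin\theta}{r},\qquad \dot p=kp-2\Omega q.$$

Differentiating $K$ and $\Phi$ gives, almost everywhere,

$$\dot\Phi=\frac{\dot P}{m},\qquad \dot K=a\dot P=T\dot\Phi. \tag{9}$$

The inertial derivative of the primer has vertical and horizontal components $(\dot q-\Omega p,\;kp-\Omega q)$. Its second inertial derivative has components $(2n^2q,\,-n^2p)$, which is Lawden's equation [4]. Hence

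$$\dot R=(\dot q-\Omega p)^2+(kp-\Omega q)^2+n^2(2q^2-p^2), \tag{10}$$

$$\ddot R+n^2R=3n^2q\,(3\dot q-2kq). \tag{11}$$

Let $\Lambda=q(kp-\Omega q)-p(\dot q-\Omega p)$. Where $P>0$, the ratio $\omega=\Lambda/P^2$ is the inertial angular rate of the primer. One has

$$\dot\Lambda=-3n^2pq,\qquad P^2kp=pR+q(\Lambda+\Omega P^2). \tag{12}$$

At a date where $R=0$ and $P>0$, the derivative of the primer is orthogonal to the primer and equals $(-\omega p,\omega q)$. At such a date

$$\dot q=(\Omega-\omega)p,\quad kp=(\Omega+\omega)q,\quad K=rq(n^2-\omega^2),\quad \dot R=\omega^2P^2+n^2(2q^2-p^2). \tag{13}$$

Relations of this kind are classical along singular arcs [2,4,11,12]. Here they are used at single dates.

**Definition.** A *peak* is a date at which $R=0$, $\dot R\le0$ and $K>0$.

**Lemma 1.** *At a peak, $q>0$, $|\omega|<n$ and $p^2\ge2q^2$.*

*Proof.* If $P=0$, Eq. (10) gives $\dot R=\dot q^2>0$. So $P>0$ and Eq. (13) applies. From $K>0$ we get $q\ne0$. Then $\dot R\le0$ gives $\omega^2P^2\le n^2(p^2-2q^2)<n^2P^2$. This proves the last two claims, and $K>0$ now gives $q>0$. ∎

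The next lemma is the known absence of intermediate-thrust arcs when time and angle are free (compare [4,13]). A proof is included for measurable thrust laws.

**Lemma 2.** *If $K$ vanishes on an interval, then $T=0$ almost everywhere on it.*

*Proof.* Suppose that $a>0$ on a subset $E$ of positive measure. A Lipschitz function that vanishes almost everywhere on $E$ has zero derivative almost everywhere on $E$. By Eq. (9), $R=0$ and hence $\dot R=0$ almost everywhere on $E$. At these dates Eq. (13) gives $q(n^2-\omega^2)=0$ and $(n^2-\omega^2)P^2=3n^2q^2$, so $q=0$. Then $\dot q=\ddot q=0$ almost everywhere on $E$, and Eq. (4) gives $p=0$. But $(q,\dot q,p)$ never vanishes. ∎

**Lemma 3.** *Let the target be circular, with $q=0$ and $p\dot q\le0$ at $t_f$. Then $R<0$ and $K>0$ on some interval $(t_f-\varepsilon,t_f)$.*

*Proof.* At $t_f$ we have $u=0$ and $\Omega=n$, so $R=0$ and $\dot R=\dot q(\dot q-2np)$. If $\dot q(t_f)\neq0$, then $\dot R(t_f)>0$ and $R<0$ just before $t_f$.

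If $\dot q(t_f)=0$, then $p(t_f)\ne0$. Variation of constants in Eq. (4) gives

$$q(t)=\int_t^{t_f}G(t,s)\,\frac{ap^2}{rP}(s)\,ds,$$

where $G(t,s)\sim s-t$ and $\partial_tG(t,s)\to-1$ as $t\to t_f$. The function $a$ is not almost everywhere zero on $(t,t_f)$. Thus $q>0$, $\dot q<0$ and $q=o(|\dot q|)$ just before $t_f$, and the right side of Eq. (11) is negative there. Since $R(t_f)=\dot R(t_f)=0$, variation of constants in Eq. (11) gives $R<0$.

In both cases Eqs. (7) and (9) give $K>0$. ∎

### 2.3 Injection on a Circular Orbit

In this subsection the thrust follows the free model and the target is the circular orbit of radius $r_f$.

**Lemma 4.** *Either $q(t_f)\ne0$ and $R(t_f)<0$, or $q(t_f)=\dot q(t_f)=0$. In both cases $T=T_{\max}$ just before $t_f$.*

*Proof.* By Eq. (6), $R(t_f)=q(\dot q-2np)\le0$.

Suppose that $q(t_f)\neq0$ and $R(t_f)=0$. Then $\dot q=2np$, and Eq. (10) gives $\dot R(t_f)=3n^2q^2>0$. This contradicts Eq. (6).

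Suppose next that $q(t_f)=0$ and $b=\dot q(t_f)/n\ne0$. Put $p_f=p(t_f)$ and $y=1-\cos n(t-t_f)$. On the final coast, Eq. (4) gives $q=b\sin n(t-t_f)$ and $p=p_f-2by$, so that

$$P^2=p_f^2+2b(b-2p_f)\,y+3b^2y^2.$$

Eq. (6) forces $b(b-2p_f)<0$, that is $\dot R(t_f)<0$. Then $R>0$ and $\Phi<0$ just before $t_f$. The engine is off there, contrary to the definition of $t_f$.

In the two remaining cases $R<0$ just before $t_f$, by continuity or by Lemma 3. Hence $\Phi>0$ there. ∎

The *last burn* is the largest interval ending at $t_f$ on which $T=T_{\max}$. The second case of Lemma 4 is called a *horizontal cutoff*. It imposes two conditions on the two-parameter family of final costate directions, leaving only $(q,\dot q,p)=(0,0,\pm1)$ up to scale. For a given engine, target and final mass, it therefore singles out one accelerating and one braking terminal arc.

**Theorem 1.** *Consider an optimal trajectory of the free model toward a circular orbit, with a cutoff that is not horizontal.*

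*(a) If the last burn is accelerating, then $\sin\theta(t_f)>0$ and the trajectory ends downwards, unless the whole flight is one full-thrust burn with $u>0$ and $\sin\theta<0$ on $[t_0,t_f)$. This exception can occur only if the initial Keplerian orbit rises above $r_f$.*

*(b) If the last burn is braking, then $\sin\theta(t_f)<0$ and the trajectory ends upwards, unless the whole flight is one full-thrust burn with $u<0$ and $\sin\theta>0$ on $[t_0,t_f)$.*

In particular, under the assumptions of (a), the ending is downwards as soon as the flight contains a coast or the initial apogee does not exceed $r_f$.

*Proof.* Since $u(t_f)=f(t_f)=0$, we have $u\sim a\sin\theta(t_f)\,(t-t_f)$ just before the cutoff. It suffices to find the sign of $q(t_f)$.

**The final leg.** By Lemma 4, $R(t_f)<0$. Let $t_*$ be the last zero of $R$ in $[t_0,t_f]$, or $t_*=t_0$ if there is none. By Eqs. (6), (7) and (9), $\Phi>0$, $T=T_{\max}$ and $K>0$ on $[t_*,t_f)$. This interval lies in the last burn. Either $t_*$ is a peak, or $R<0$ throughout the flight.

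Consider a zero of $q$ in $[t_*,t_f)$. It is not a peak, by Lemma 1, so $R=kp^2<0$ and $K=\dot qu>0$ there. Therefore

$$q=0\quad\Longrightarrow\quad p\ne0,\quad u<0,\quad \dot q<0. \tag{14}$$

So $q$ vanishes at most once on the final leg, and is negative after that date.

**Accelerating burn.** Here $p\ge0$ on the final leg. Suppose that $q$ vanishes at some date of the leg. At that date $p>0$ and $\Lambda=p(\Omega p-\dot q)>0$. Afterwards $q<0$, so $p/r$ increases by Eq. (4), and $\Lambda$ increases by Eq. (12). At $t_f$, both terms on the right of the second relation in Eq. (12) are then negative, whereas $k=0$. This is impossible, so $q$ has constant sign on $[t_*,t_f]$.

If this sign is positive we are done. Otherwise $t_*$ is not a peak, and $R<0$, $q<0$, $T=T_{\max}$ on the whole flight. It remains to describe this case. Put $\rho=r/r_f$ and

$$X=-uq-r\Omega p\,(1-\rho^2).$$

Then $X(t_f)=0$ and

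$$\dot X=rq\big[n^2-\Omega^2(2\rho^2-1)\big]-u\big(\dot q-2\Omega p\rho^2\big)-\frac aP\big[q^2+p^2(1-\rho^2)\big]. \tag{15}$$

Let $(t',t_f)$ be the largest interval ending at $t_f$ on which $u>0$. There $\rho<1$, and the three terms of Eq. (15) can be signed.

- From $0<h\le h_f$ we get $\rho\Omega^2\le n^2$. Since $2\rho^2-1\le\rho$, the first term is nonpositive.
- From $q(\dot q-2\Omega p)=R-kp^2<0$ we get $\dot q>2\Omega p\ge2\Omega p\rho^2$. The second term is negative.
- The third term is negative.

Hence $X>0$ on $[t',t_f)$. This gives $u(t')>0$, so $t'=t_0$.

Finally, the quantity $g=w-h^2/(2r_f^2)+\mu/r_f$ satisfies $\dot g=-aX/P<0$ and $g(t_f)=0$. So $g(t_0)>0$, which means that the initial orbit crosses the radius $r_f$ with nonzero vertical velocity.

**Braking burn.** Here $p\le0$ on the final leg. Suppose that $q(t_f)>0$. By Eq. (14), $q>0$ on $[t_*,t_f]$. Define

$$\zeta=\frac{kp}{q}-\Omega,\qquad\text{so that}\qquad \dot\zeta=-\frac{pK}{rq^2}\ge0. \tag{16}$$

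With $n_f=n(t_f)$, this gives $\zeta\le\zeta(t_f)=-n_f$ on the leg.

Just before $t_f$ we have $u<0$. Suppose that $u$ has a zero in $[t_*,t_f)$, and take the last one. There $r>r_f$, and $K=-qf>0$ gives $\Omega<n<n_f$. Then $\zeta=-\Omega>-n_f$, a contradiction. So $u<0$ and $r>r_f$ on $[t_*,t_f)$.

If $t_*$ were a peak, Eq. (13) and Lemma 1 would give $\zeta=\omega>-n>-n_f$ there. Hence $R$ has no zero, and the trajectory is the exception stated in (b). ∎

### 2.4 Direct Ascents

With a parametric thrust law, $K$ can change sign and Eq. (6) is no longer available. A different argument is needed.

**Definition.** A terminal arc $[t_i,t_f]$ is a *direct ascent* if it is accelerating, if $\Omega<n$ on $[t_i,t_f)$, and if at least one of the following bounds holds:

$$\int_{t_i}^{t_f}\Omega\,dt<\arctan\sqrt2\approx54.7\text{ deg},\qquad\qquad \int_{t_i}^{t_f}n\,dt<\arccos\tfrac13\approx1.23. \tag{17}$$

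The first bound limits the angular range and the second limits the duration. The target need not be circular.

**Theorem 2.** *Consider an optimal trajectory in one of the following cases.*

*(i) The model is linear or bilevel, and the whole flight is a direct ascent.*

*(ii) The model is the delayed one, and the burn is a direct ascent.*

*(iii) The model is the free one, and some coast is followed by a direct ascent.*

*Then the trajectory ends downwards. More precisely, $\sin\theta(t_f)>0$ if the target is circular, and $u(t_f)<0$ otherwise.*

The proof rests on two lemmas that do not use the optimality of the thrust level.

**Lemma 5.** *Let $t_*$ be a peak in a direct ascent, and let $t_2$ be the first zero of $K$ after $t_*$. Then either $u(t_2)<0$, or $t_2=t_f$, the target is circular and $q(t_f)>0$.*

*Proof.* Since $K$ falls to zero and $\dot K=a\dot P$, there are thrusting dates arbitrarily close to $t_2$ on its left at which $R<0$ and $p\ge0$. Thus

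$$R(t_2)\le0,\qquad p(t_2)\ge0. \tag{18}$$

By Lemma 1, $q(t_*)>0$. Suppose first that $q$ vanishes in $(t_*,t_2)$. At its first zero, $\dot q\le0$ and $K=\dot qu>0$, so $\dot q<0$ and $u<0$. As long as $q\le0$ we have $\dot u\le f\le0$, and $u$ stays negative. A further zero of $q$ before $t_2$ would have $\dot q\ge0$, hence $K\le0$, which is excluded. Therefore $u(t_2)<0$.

Suppose from now on that $q>0$ on $[t_*,t_2)$. Then $p/r$ decreases, so $p>0$ on this interval. Introduce

$$A=\dot q+(n-\Omega)p,\qquad B=(n+\Omega)q-kp.$$

The pair $(A,-B)$ is the derivative of the primer in a frame turning at the rate $n$. Eqs. (3) and (8) become

$$K=uA+r(n-\Omega)B,\qquad R=qA-pB. \tag{19}$$

On differentiating $A$ and $B$, all thrust terms cancel:

$$\dot A=-\Big(\Omega-\frac n2\Big)B+\frac32n(n-\Omega)q,\qquad \dot B=(n+\Omega)A-\frac32nkq. \tag{20}$$

Where $A\ne0$, the ratio $x=B/A$ therefore satisfies

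$$\dot x=n+\Omega+\Big(\Omega-\frac n2\Big)x^2-\frac{3n\,qK}{2rA^2}. \tag{21}$$

At the peak, Eqs. (13) and (19) and Lemma 1 give $A=(n-\omega)p>0$ and $x=q/p\le1/\sqrt2$. Let $J$ be the largest subinterval of $[t_*,t_2)$ starting at $t_*$ on which $A>0$.

**The ratio $x$ is bounded above on $J$.** The last term of Eq. (21) is negative on $J$. Since $\Omega\le n$, it follows that $\dot x\le n(2+x^2/2)$, whence

$$\arctan\frac x2\le\arctan\frac1{2\sqrt2}+\int_{t_i}^{t_f}n\,dt.$$

Wherever $x\ge\sqrt2$, we also have $\dot x\le n(1-x^2/2)+\Omega(1+x^2)\le\Omega(2+x^2/2)$, whence

$$\arctan\frac x2\le\arctan\frac1{\sqrt2}+\int_{t_i}^{t_f}\Omega\,dt.$$

By Eq. (17), one of the two right sides is less than $\pi/2$. So $B\le CA$ on $J$ for some constant $C>0$.

**The function $A$ stays positive up to $t_2$.** By Eq. (20), $\dot A\ge-(\Omega-n/2)B$ on $J$. Where $\Omega\ge n/2$, this gives $\dot A\ge-nCA/2$. Where $\Omega<n/2$, the inequality $K>0$ gives $B>-kA/(n-\Omega)$, and so $\dot A\ge-|k|A$. By Gronwall's inequality, $A$ is bounded below by a positive constant on $J$. Hence $J=[t_*,t_2)$ and $A(t_2)>0$.

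**Conclusion at $t_2$.** If $q(t_2)>0$, Eqs. (18) and (19) give $pB\ge qA>0$, so $B>0$. Then $K=0$ reads $uA=-r(n-\Omega)B$. Thus $u<0$, unless $\Omega=n$ and $u=0$. In the latter case $t_2=t_f$ and the target is circular.

If $q(t_2)=0$, then $\dot q\le0$, so $0<A\le(n-\Omega)p$ and $p>0$. From $R=kp^2\le0$ we get $u\le0$. If $u=0$, then $R=0$, and Eq. (10) gives $\dot R=A(A-2np)<0$. This makes $R$ positive just before $t_2$, contrary to the first sentence of the proof. So $u(t_2)<0$. ∎

**Lemma 6.** *If a direct ascent contains a peak, then either $u(t_f)<0$, or the target is circular and $q(t_f)>0$. If a direct ascent $[t_i,t_f]$ contains no peak, there is a date $t_c\in[t_i,t_f]$ such that*

$$K>0\ \text{ and }\ R\le0\ \text{ on }[t_i,t_c),\qquad K\le0\ \text{ on }[t_c,t_f]. \tag{22}$$

*Proof.* Suppose that $K>0$ and $R>0$ at some date. By Eq. (9), $R$ takes a negative value before the next zero of $K$. The last zero of $R$ before that negative value is a peak. Moreover, whenever $K$ rises from zero to a positive value, it passes through a date where $K>0$ and $R>0$. So every interval of positivity of $K$ lying between two zeros contains a peak. These observations prove Eq. (22) when there is no peak.

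Now suppose that there is a peak, and let $t_2$ be the next zero of $K$. If $u(t_f)<0$ we are done. Otherwise, let $t_3$ be the first date of $[t_2,t_f]$ at which $K\le0$ and $u\ge0$.

If $K>0$ on an interval $(t_3-\varepsilon,t_3)$, then $t_3$ is the first zero of $K$ after a peak. Lemma 5 shows that $t_3=t_f$, the target is circular and $q(t_f)>0$.

In the opposite case, by the choice of $t_3$,

$$t_3\text{ is a limit from the left of dates where }K\le0\text{ and }u<0. \tag{23}$$

In particular $u(t_3)=0$. There are two possibilities.

- **$f(t_3)<0$.** Then $K=-qf\le0$ gives $q(t_3)\le0$. If $P(t_3)>0$, we have $\dot u=f+aq/P<0$ near $t_3$. If $P(t_3)=0$, then $K(t_3)=0$ and $\dot P<0$ just before $t_3$. Eqs. (9) and (23) then force $a=0$ just before $t_3$, and again $\dot u<0$. In both cases $u>0$ just before $t_3$, which contradicts Eq. (23).

- **$f(t_3)=0$.** Then $t_3=t_f$, the target is circular and $p(t_f)\ge0$. If $q<0$ just before $t_f$, then $\dot u<0$ and $u>0$ there, contrary to Eq. (23). If $q(t_f)=0$ and $\dot q(t_f)\le0$, Lemma 3 gives $K>0$ just before $t_f$, again contrary to Eq. (23). Only $q(t_f)>0$ remains. ∎

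*Proof of Theorem 2.* We show that Eq. (22) is impossible in each model.

**Linear model.** Let $M(t)=\int_{t_0}^tT\,ds$. For $N=t-t_0$ and for $N=(t-t_0)^2/2$, Eqs. (5), (7), (9) and two integrations by parts give

$$0=\int_{t_0}^{t_f}\Phi\dot N\,dt=-\int_{t_0}^{t_f}\dot K\,\frac NT\,dt=\int_{t_0}^{t_f}K\,\frac{d}{dt}\Big(\frac NT\Big)dt.$$

The last derivative equals $T_1/T^2$ for the first choice and $M/T^2$ for the second. Consequently

$$\int_{t_0}^{t_f}K(t)\,\frac{M(t_c)-M(t)}{T(t)^2}\,dt=0. \tag{24}$$

Under Eq. (22) the integrand is nonnegative. Then $K$ vanishes identically, which contradicts Lemma 2.

**Bilevel model.** By Eq. (5), $\Phi$ has zero mean on $[t_0,t_1]$ and on $[t_1,t_f]$. On the second interval $K=T_2\Phi$, so $K$ takes a positive value in its interior by Lemma 2. Under Eq. (22) we get $t_c>t_1$. Hence $\Phi(t_1)>0$, and $\Phi$ is nonincreasing on $[t_0,t_1]$. Its mean on that interval is positive, a contradiction.

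**Delayed model.** On the burn, $K=T_1\Phi$ starts from zero and has zero mean. By Lemma 2 it takes a positive value, which contradicts Eq. (22).

**Free model.** By Eq. (6), $K$ is nonnegative and vanishes at the end of the coast. By Lemma 2 it later takes a positive value, which contradicts Eq. (22).

So the direct ascent contains a peak, and Lemma 6 applies. If $u(t_f)<0$, the ending is downwards. Otherwise the target is circular and $\sin\theta(t_f)>0$. The acceleration $a$ has a positive limit at $t_f$, by Lemma 4 in the free model. Thus $\dot u>0$ and $u<0$ just before $t_f$. ∎

### 2.5 Injection on a Non-Circular Orbit

In this subsection the thrust follows the free model and the final orbit is not circular. The transversality condition reads $(p_r,p_u,p_h)=\nu_1\nabla w+\nu_2\nabla h$, with $(\nu_1,\nu_2)\neq(0,0)$. Since $w$ and $h$ are first integrals of the unpowered motion, this relation holds on the whole final coast. It gives the classical form of the primer [4,8]:

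$$q=\nu_1u,\qquad \dot q=\nu_1f,\qquad p=r(\nu_1\Omega+\nu_2). \tag{25}$$

The same formulas, and those of §2.1, hold when only one function of $(w,h)$ is prescribed. The pair $(\nu_1,\nu_2)$ is then proportional to the gradient of that function.

**Theorem 3.** *Consider an optimal trajectory of the free model whose final orbit is not circular, and let $n_f=n(t_f)$. Then*

$$|\nu_2|>n_f|\nu_1|\ \Longrightarrow\ u(t_f)<0,\qquad\qquad |\nu_2|<n_f|\nu_1|\ \Longrightarrow\ u(t_f)>0. \tag{26}$$

*In particular, the ending is downwards if only the perigee radius is prescribed. It is upwards if only the apogee radius or only the energy is prescribed.*

*Proof.* Substituting Eq. (25) in Eq. (8) gives $R=ruD$ on the final coast, where $D=\nu_2^2-n^2\nu_1^2$. Suppose that $D(t_f)\ne0$.

If $u(t_f)=0$, then $f(t_f)\neq0$ because the orbit is not circular. So $R(t_f)=0$ and $\dot R(t_f)=rfD\ne0$. A positive value contradicts Eq. (6). A negative value gives $\Phi<0$ just before $t_f$, which contradicts the definition of $t_f$. Hence $u(t_f)\ne0$. Eq. (6) gives $R(t_f)\le0$, and Eq. (26) follows.

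Prescribing an apsidal radius $r_s$ amounts locally to fixing $w-h^2/(2r_s^2)$, so that $|\nu_2|=|\nu_1|\,h/r_s^2$. The perigee and apogee radii satisfy $\mu r_p<h^2<\mu r_a$. Therefore $h/r_a^2<n_f<h/r_p^2$, where the relations involving $r_a$ apply to elliptic orbits. Prescribing only the energy gives $\nu_2=0$. The last assertions follow. ∎

## 3. Application

**Launch to a low orbit.** Above an altitude of 150 km over the Earth, $n\le1.197\times10^{-3}\ \mathrm{s}^{-1}$. Eq. (17) then holds for any flight shorter than 1025 s. It also holds for any flight covering less than 6090 km of inertial ground range. Within either limit, Theorem 2 applies to an accelerating upper stage that stays below the circular horizontal speed until cutoff.

Theorem 1 needs no such limit. It can also be applied to the tail of a longer optimal flight, starting from a date in the last coast. Earlier atmospheric phases, stagings and path constraints are then irrelevant, provided that the tail obeys the free model.

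**Departure from a circular orbit.** Reverse the time and change the signs of $u$ and $p$. The equations for $r,u,h,q,p$ are unchanged, and so are $K$ and Eq. (9). The proofs of §2.3 use the mass only through Eqs. (6) and (9) and the continuity and positivity of $a$ on the burn. They therefore apply to the first ignition of an optimal departure from a circular orbit in the free model. A coast before this ignition can be assumed, since a slight delay of the whole maneuver costs nothing. The final coast excludes the single-burn exceptions for the reversed trajectory.

Unless the thrust is horizontal at ignition, an accelerating first burn thus starts downwards, and a braking one starts upwards. In particular, consider an optimal finite-thrust Hohmann-type transfer from $r_0$ to $r_f>r_0$. Assume that its first and last burns are accelerating and that the thrust is not horizontal at either end. The trajectory then leaves the annulus $r_0\le r\le r_f$ at both ends: it dips below $r_0$ at departure and rises above $r_f$ before arrival.

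**Geostationary transfer orbit.** Let $\lambda_a,\lambda_p$ be the multipliers of the apogee and perigee radii, defined by $\nu_1dw+\nu_2dh=\lambda_adr_a+\lambda_pdr_p$. With $e$ the eccentricity,

$$\mu e\,\nu_1=\lambda_ar_a^2-\lambda_pr_p^2,\qquad \mu e\,\nu_2=h(\lambda_p-\lambda_a).$$

Suppose that both multipliers are positive. Then $n_f\nu_1+\nu_2>0$, and Theorem 3 gives a downward ending when

$$\frac{\lambda_p}{\lambda_a}>\frac{n_fr_a^2+h}{n_fr_p^2+h}, \tag{27}$$

and an upward ending when the inequality is reversed. For the 300 km × 36000 km orbit of [1] and a cutoff near the perigee altitude, the right side is about 18. Reading the multipliers as marginal fuel costs, a freely throttled stage ends downwards when one kilometer of perigee costs more than about 18 km of apogee.

**Role of the assumptions.** Solutions of the necessary conditions can be built by integrating backwards from a circular orbit, with $p(t_f)=1$, $q(t_f)=\alpha$, $\dot q(t_f)=\beta$ and $\Phi(t_f)=0$. Then

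$$R(t_f)=\alpha(\beta-2n),\qquad \dot R(t_f)=\beta(\beta-2n)+3n^2\alpha^2. \tag{28}$$

Since $\dot f(t_f)=2na\cos\theta>0$, these arcs are direct ascents when their duration $\tau$ is small. Write $s=t_f-t$. The following examples are extremals, and their optimality is not claimed.

- *Both exceptions to the downward ending in Theorem 1 occur.* For $\alpha<0$ and $\beta>2n$, a short full-thrust arc satisfies the conditions of the free model and ends upwards. So does the horizontal cutoff $\alpha=\beta=0$, for which $f\sim-2nas$ and $\sin\theta=O(s^2)$. The closed-loop law of [1] has the same terminal values $\theta=\dot\theta=0$ and $\ddot\theta=a/r$, and it reaches a circular orbit from below for the same reason.

- *One thrust parameter is not enough in Theorem 2.* Take a constant thrust, $\alpha=-\varepsilon$ and $\beta=-n$. For $s=O(\varepsilon)$,
$$K=a(t_f)\big(-3n\varepsilon s+\tfrac32n^2s^2\big)+O(\varepsilon^3).$$
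The integral of $K=T\Phi$ vanishes for some duration $\tau=3\varepsilon/n+O(\varepsilon^2)$. This direct ascent satisfies the first-order conditions for an optimized constant thrust, yet it ends upwards.

- *The two conditions of the linear model can be met.* Fix an affine thrust law that is positive at $t_f$, and write $\Phi=\Phi_1s+\Phi_2s^2+O(s^3)$. By Eq. (28), $(\Phi_1,\Phi_2)$ are local coordinates near $(\alpha,\beta)=(0,0)$. Eq. (5) reduces to $\Phi_1=\tau^2\psi_1$ and $\Phi_2=\tau\psi_2$, with $\psi_1,\psi_2$ smooth in $(\alpha,\beta,\tau)$. The implicit function theorem gives a solution for every small $\tau$.

## 4. Conclusion

The downward ending of launch trajectories follows from the exact optimality conditions in two planar settings. With free throttling and an inactive deadline, an accelerating last burn overshoots a circular target, apart from the horizontal cutoff and one explicit single-burn case. With an optimized linear or bilevel law, or an optimized coast and thrust level, every direct ascent ends downwards when no bound on the parameters is active. In both settings the reason is a peak of the primer modulus, at which the thrust must point above the horizon. The downward ending is not universal: for non-circular targets and free throttling, the terminal multipliers decide it, and pure apogee raising ends upwards.

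These results give the sign of the final descent and no lower bound on its size. The constants in Eq. (17) are not claimed to be the best possible. Injections above circular speed with a parametric thrust law, which include the numerical example of [1], are not covered. Neither are transfers with a change of plane.

**Acronyms**

| | |
|---|---|
| PMP | Pontryagin Maximum Principle |

**References**

[1] Cerf, M., "Why do launch trajectories end downwards", arXiv:1706.01044, 2017.

[2] Cerf, M., "Optimal thrust level for orbit insertion", arXiv:1604.04224, 2016.

[3] Cerf, M., "Space trajectories. Orbit injection at optimum thrust level", *Techniques de l'Ingénieur*, TRP4063, 2023.

[4] Lawden, D.F., *Optimal Trajectories for Space Navigation*, Butterworths, 1963.

[5] Leitmann, G., "On a class of variational problems in rocket flight", *Journal of the Aerospace Sciences* 26, 1959.

[6] Cerf, M., Haberkorn, T., Trélat, E., "Continuation from a flat to a round Earth model in the coplanar orbit transfer problem", *Optimal Control Applications and Methods* 33, 2012.

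[7] Leparoux, C., Hérissé, B., Jean, F., "Structure of optimal control for planetary landing with control and state constraints", arXiv:2204.06794, 2022.

[8] Marec, J.P., *Optimal Space Trajectories*, Elsevier, 1979.

[9] Vinh, N.X., Marchal, C., "Analytical solutions of a class of optimum orbit modifications", *Journal of Optimization Theory and Applications* 5, 1970.

[10] Robbins, H.M., "An analytical study of the impulsive approximation", *AIAA Journal* 4, 1966.

[11] Kelley, H.J., "Singular extremals in Lawden's problem of optimal rocket flight", *AIAA Journal* 1, 1963.

[12] Robbins, H.M., "Optimality of intermediate-thrust arcs of rocket trajectories", *AIAA Journal* 3, 1965.

[13] Cavoti, C.R., *Optimum Trajectories in a Central Force Field*, General Electric report, NASA contract NAS 9-5550, 1967.

[14] Morelli, A.C., Giordano, C., Bonalli, R., Topputo, F., "Characterization of singular arcs in spacecraft trajectory optimization", arXiv:2311.04123, 2023.

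[15] Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V., Mishchenko, E.F., *The Mathematical Theory of Optimal Processes*, Interscience, 1962.

[16] Bryson, A.E., Ho, Y.C., *Applied Optimal Control*, Hemisphere, 1975.
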